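\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\AT}{A^{\rm T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\bf A $\kappa\log\kappa$ Barrier for Time-Invariant Momentum in the
Linearized Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the momentum-based augmented Lagrangian method
of Qiu, Maithripala and Lin can gain from a better linear gradient estimator.
We allow any time-invariant weighted average of past gradients, with summable
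weights of either sign, and any constant stepsize and penalty, all chosen
independently of the initial objective gap $\Delta$. The output is a uniformly
random iterate. For $L$-smooth nonconvex objectives, gradient variance
$\sigma^2$ and linear constraints with condition number $\kappa$, every such
method needs
$\Omega((\kappa\log\kappa+\sigma^2/\epsilon^2)L\Delta/\epsilon^2)$ iterations
to reach expected KKT residual $\epsilon$, once $\Delta$ exceeds a
method-dependent threshold. The known oracle lower bound is only linear in
$\kappa$. If the residual is evaluated at the method's own multiplier, an
estimator that stores $p$ vectors incurs the factor $\kappa^{1+1/(p+1)}$, and
Polyak momentum incurs
$\kappa^{3/2}+\kappa\sigma/\epsilon+\sigma^2/\epsilon^2$. We prove matching
upper bounds, up to a factor $O(p)$ in the case of $p$ vectors, for feasible
starts and zero initial momentum.
\end{abstract}

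\section{Introduction}
Single-loop augmented Lagrangian methods are attractive for constrained
stochastic problems because an iteration costs one gradient sample and a few
products with the constraint matrix. A common way to strengthen such a method
is to keep its primal and dual updates and feed them a better gradient
estimator. Qiu, Maithripala and Lin \cite{qml} do so with Polyak momentum, and
state an $O(\epsilon^{-4})$ bound for the resulting method, called MALM. The
exponent of $\epsilon$ cannot be lowered, even without constraints
\cite{arjevani}. What a better estimator could lower is the price of the
constraints, and we determine how far that price can fall.

The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x)\quad\text{s.t. } Ax=b,
\end{equation}
where $f$ is smooth, possibly nonconvex, and observed through stochastic
gradients $g(x;\xi)$ with independent samples $\xi$.
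\begin{assumption}\label{ass:noise}
For all $x$, $\E_\xi\, g(x;\xi)=\nabla f(x)$ and
$\E_\xi\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}
The constraints are measured by a bound $\kappa$ on the ratio of the largest
to the smallest nonzero singular value of $A$.

\subsection{Related Works}
Stochastic linearized augmented Lagrangian methods have been analyzed with
recursive momentum \cite{aw}, with proximal smoothing \cite{hza} and with
Polyak momentum \cite{qml}. These works concentrate on the exponent of
$\epsilon$. With exact gradients, the smoothed method of Zhang and Luo
\cite{zl} has a guarantee of order $\kappa^2\epsilon^{-2}$; see the comparison
in \cite{llx}. The closest study of momentum and conditioning is that of Hu et
al.\ \cite{edm} on exact diffusion, a decentralized relative of MALM. They show
that momentum weakens the influence of the network on gradient noise. Their
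stepsize is of the order of the spectral gap, which corresponds to
$\kappa^{-2}$.

The available oracle lower bounds are $\Omega(L\Delta\sigma^2\epsilon^{-4})$
samples \cite{arjevani} and $\Omega(\kappa L\Delta\epsilon^{-2})$ matrix
products \cite{sunhong,llx}. Linear dependence on $\kappa$ can be reached by
Chebyshev preconditioning, as in \cite{salim}, which changes the primal and
dual updates. Li et al.\ \cite{ldhc} prove lower bounds in $\epsilon$ for a
family of regularized linearized augmented Lagrangian methods. None of these
results says what the choice of estimator alone can achieve.

Several of our tools are borrowed. Viewing an algorithm as a linear system in
feedback with a gradient follows \cite{lrp}. Circular trajectories realized by
interpolation were used against the heavy-ball method in \cite{gtd}, and
nonconvex interpolation was used for lower bounds in \cite{ds}. Complex
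analysis gives lower bounds for time-invariant methods on quadratics
\cite{ups}, and our logarithm is analogous to the Bode-type tradeoffs of
feedback design \cite{fl}. Cascaded exponential averages are standard low-pass
filters.

\subsection{Contributions}
Write $s=\sigma/\epsilon$, and count iterations in units of
$L\Delta/\epsilon^2$.
\begin{itemize}
\item Every time-invariant linear estimator with summable weights, under every
constant stepsize and penalty, needs $\Omega(\kappa\ln\kappa+s^2)$ units. This
holds even if the output point is paired with its best multiplier
(Theorem~\ref{thm:all}). The proof uses low-dimensional objectives on which
slow descent along the feasible set sustains a resonant oscillation across it.
\item For the residual at the method's own multiplier, which is the criterion
in the theorem of \cite{qml}, an estimator storing $p$ vectors needs
$\Omega(\kappa^{1+1/(p+1)}+s^2)$ units. MALM needs
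$\Omega(\kappa^{3/2}+\kappa s+s^2)$ units (Theorem~\ref{thm:finite}).
\item From a feasible start with zero initial momentum, the first bound is
attained with $O(\ln\kappa)$ stored vectors, the second for each fixed
$p\ge2$, and the third by Polyak momentum (Theorem~\ref{thm:upper}).
\end{itemize}
The lower bounds concern a uniformly random iterate and parameters that do not
depend on $\Delta$. They hold for all $\Delta$ above a threshold that may depend
on the method. The upper bounds hold for every $\Delta$.

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change between
occurrences, and $a_+=\max\{a,0\}$. We identify $\mathbb C$ with the Euclidean
plane. A sequence $(v^r)_{r\ge0}$ is identified with the series $\sum_r v^rz^r$,
so multiplication by $z$ is a delay, and we write $\dot v=(1-z)v$. For a
function on the unit circle, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the
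supremum norm and the normalized $L^2$ norm. On the circle we write
$z=e^{i\omega}$ and $\Omega=|1-z|^2=2-2\cos\omega$.

\section{Algorithm Development}
An instance of \eqref{eq:prob}, in any dimension, satisfies
Assumption~\ref{ass:noise} and the following.
\begin{assumption}\label{ass:smooth}
The gradient of $f$ is $L$-Lipschitz, $f(x^0)-\inf_{\R^d}f\le\Delta$, and
$Ax^0=b$. The nonzero singular values of $A$ lie in $[L/\kappa,L]$, where
$\kappa\ge2$.
\end{assumption}
The scale of $A$ gives the constraint violation the units of a gradient. Any
instance can be padded with inactive coordinates so that its condition number
is exactly $\kappa$.

\subsection{Augmented Lagrangian Method with a Linear Estimator}
Let $g^r=g(x^r;\xi^r)$ and $\mu^0=0$. We study the iteration
\begin{align}
m^r&=\sum_{j=0}^r w_jg^{r-j}+\iota\Big(\sum_{j>r}w_j\Big)g^0,\label{eq:m}\\
x^{r+1}&=x^r-\eta^{-1}\big(m^r+\AT\mu^r+\beta\AT(Ax^r-b)\big),\label{eq:x}\\
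\mu^{r+1}&=\mu^r+\beta(Ax^{r+1}-b).\label{eq:mu}
\end{align}
A \emph{method} is a choice of $\eta,\beta>0$, of $\iota\in\{0,1\}$, and of real
weights with $\sum_j|w_j|<\infty$ and $\sum_jw_j=1$. It may depend on
$L,\kappa,\sigma$ and $\epsilon$.

Put $W(z)=\sum_jw_jz^j$. The estimator has \emph{order $p$} if $W$ is a ratio of
polynomials of degree at most $p$. This is the transfer function of any
time-invariant linear recursion with scalar coefficients that stores $p$
vectors. Polyak momentum is
\[
W_\alpha(z)=\frac{\alpha}{1-(1-\alpha)z},\qquad 0<\alpha\le1 .
\]
With $\iota=1$ it gives $m^0=g^0$, which is MALM. With $\iota=0$ it gives
$m^0=\alpha g^0$.

In the proofs we rescale and translate so that $L=1$, $x^0=0$ and $b=0$. Set
\[
h=1/\eta,\qquad Q=h\beta\AT A,\qquad t=h\beta/\kappa^2,\qquad
\lambda^r=\AT\mu^r .
\]
The possible nonzero eigenvalues of $Q$ fill $[t,\kappa^2t]$. Along an
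eigenvector with eigenvalue $q\ge0$, the updates read
$(1-z+qz)x=-hz(m+\lambda)$ and $h(1-z)\lambda=qx$. Hence
\begin{equation}\label{eq:mode}
D_qx=-hz(1-z)m,\qquad D_q\lambda=-qzm,\qquad D_q(z)=q+(1-q)(1-z)^2 .
\end{equation}
When $m=Wg$, we have $x=-X_qg$ and $\lambda=-J_qg$, where
\[
X_q=\frac{hz(1-z)W}{D_q},\qquad J_q=\frac{qzW}{D_q},\qquad
G:=X_0=\frac{hzW}{1-z}.
\]
For $0<q<1$ the zeros of $D_q$ have modulus $(1-q)^{-1/2}>1$, so $X_q$ and
$J_q$ have summable coefficients. On the unit circle, $(1-z)^2=-z\Omega$ and
\begin{equation}\label{eq:Dcircle}
D_q=z\big(q(2-\cos\omega)-\Omega-iq\sin\omega\big).
\end{equation}

\subsection{First-order Condition}
Define the residuals
\[
\cR(x,\mu)=\|\nabla f(x)+\AT\mu\|+\|Ax-b\|,\qquad \cR_0(x)=\min_\mu\cR(x,\mu).
\]
For a given method, let $K(\Delta)$ be the least $K\ge1$, or $\infty$ if there
is none, such that
\begin{equation}\label{eq:goal}
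\frac1K\sum_{r=1}^K\E\,\cR(x^r,\mu^r)\le\epsilon
\quad\text{on every instance.}
\end{equation}
Define $K_0(\Delta)$ in the same way with $\cR_0(x^r)$. The \emph{complexity
factors} of the method are
\[
\cT=\liminf_{\Delta\to\infty}\frac{\epsilon^2K(\Delta)}{L\Delta},\qquad
\cT_0=\liminf_{\Delta\to\infty}\frac{\epsilon^2K_0(\Delta)}{L\Delta}\le\cT .
\]

\section{Convergence Analysis}
\subsection{Auxiliary Lemmas}
In Lemmas~\ref{lem:scale}--\ref{lem:band}, we fix a method and a finite number
$T>\cT_0$. A \emph{noise-free problem} has exact gradients and satisfies
Assumption~\ref{ass:smooth} with some finite gap $\Delta_f=f(0)-\inf f$.

\begin{lemma}\label{lem:scale}
We have $K_0(\Delta)\to\infty$ as $\Delta\to\infty$. There are infinitely many
$K$ such that every noise-free problem satisfies
\begin{equation}\label{eq:rate}
\frac1K\sum_{r=1}^K\cR_0(x^r)\le\sqrt{T\Delta_f/K}.
\end{equation}
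If $T>\cT$, the same holds with $\cR(x^r,\mu^r)$ in place of $\cR_0(x^r)$.
\end{lemma}
\begin{proof}
Fix $n$. Take $A=0$ and a linear function with slope $2\epsilon$, flattened
smoothly beyond the first $n$ iterates. Its gap is finite, so $K_0(\Delta)>n$
for large $\Delta$.

Next, $K=K_0(\Delta)\le T\Delta/\epsilon^2$ along a sequence $\Delta\to\infty$.
Replacing $f$ by $a^2f(\cdot/a)$ multiplies all iterates and residuals by $a$
and the gap by $a^2$. Taking $a^2=\Delta/\Delta_f$ bounds the left side of
\eqref{eq:rate} by $\epsilon\sqrt{\Delta_f/\Delta}\le\sqrt{T\Delta_f/K}$. If
$\Delta_f=0$, all residuals vanish. The argument for $\cR$ is identical.
\end{proof}

\begin{lemma}\label{lem:top}
We have $h\beta\le2$, and hence $t\le2/\kappa^2$.
\end{lemma}
\begin{proof}
Suppose $h\beta>2$. For $q>2$, the polynomial $D_q$ vanishes at
$z_q=1-\sqrt{q/(q-1)}\in(-1,0)$. The zeros of $W$ in the open disc are isolated,
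so we can choose $q\in(\max\{2,t\},h\beta)$ with $W(z_q)\ne0$.

Take $d=1$, $Q=q$ and $f'(x)=\min\{1,(x+a)_+\}$. The gradients lie in $[0,1]$,
and each $g^r$ equals $1$ once $a$ is large enough. Therefore
\[
m(z_q)\longrightarrow\frac{\iota+(1-\iota)W(z_q)}{1-z_q}\ne0
\qquad(a\to\infty).
\]
Fix $a$ with $m(z_q)\neq0$. Since $\cR_0(x)\ge|x|/\kappa$, \eqref{eq:rate} gives
$\max_{r\le K}|x^r|=O(\sqrt K)$ for infinitely many $K$. Truncate the first
identity in \eqref{eq:mode} at degree $K$ and evaluate it at $z_q$. Because
$D_q(z_q)=0$, the left side is $O(|z_q|^K\sqrt K)$. The right side tends to
$-hz_q(1-z_q)m(z_q)\ne0$, a contradiction.
\end{proof}

Call $q$ \emph{admissible} if $q\in[t,\kappa^2t]$ and $q<1$. In particular, $t$
is admissible.

The hard objectives come from the following interpolation theorem of Drori and
Shamir \cite[Appendix]{ds}. Suppose that finitely many triples $(x^r,g^r,f^r)$
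satisfy, for all $j,k$,
\begin{equation}\label{eq:interp}
4\Big|f^k-f^j-\tfrac12\langle g^k+g^j,x^k-x^j\rangle\Big|
+\|g^k-g^j\|^2\le\|x^k-x^j\|^2 .
\end{equation}
Then there is a function $f$ with $1$-Lipschitz gradient such that $f(x^r)=f^r$,
$\nabla f(x^r)=g^r$ and $\inf f=\min_r(f^r-\frac12\|g^r\|^2)$.

\begin{lemma}\label{lem:helix}
We have $h\ge1/T$. Moreover, let $q$ be admissible, $0<\omega\le\pi$ and
$\gamma_1,\gamma_2\ge0$. Evaluate all transfer functions at $z=e^{i\omega}$ and
put
\[
a_1=\big|\gamma_1^2\Im G+\gamma_2^2\Im X_q\big|,\qquad
a_2=\big(\gamma_1^2(1-|G|^2)+\gamma_2^2(1-|X_q|^2)\big)_+ .
\]
Then
\begin{equation}\label{eq:helix}
\rho^2\le T\Big(a_1\omega+(4a_1+a_2)\frac{\omega^2}{h}\Big)
\end{equation}
holds for $\rho=\max\{\gamma_1,\gamma_2|X_q|/\kappa\}$. If $T>\cT$, it also holds
for $\rho=\gamma_2|1-J_q|$.
\end{lemma}
\begin{proof}
We prescribe gradients that drive the iterates along a helix, and then show
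that they come from a smooth function.

\emph{The trajectory.} Write $x=(u,\hat x)\in\R\times\mathbb C^2$ and take
$Ax=\sqrt{q/(h\beta)}\,\hat x_2$. Fix
\[
v>v_1>v_0:=\omega\sqrt{4a_1+a_2}.
\]
Prescribe the constant gradient $-v/h$ in the coordinate $u$. By \eqref{eq:m},
$u^{r+1}-u^r\to v$. Hence there is $r_0$ such that $u^{r+1}-u^r\ge v_1$ for
$r\ge r_0$ and $u^{r_0}=\max_{r\le r_0}u^r$. In the other coordinates,
prescribe
\[
\hat g^r=\phi_r\gamma z^{-r},\qquad \gamma=(\gamma_1,\gamma_2),\qquad
\phi_r=\min\{1,(r-r_0)_+/N\},
\]
where $N$ will be large. Since $\hat g^0=0$, the value of $\iota$ does not affect
$\hat x$.

The increments of $\hat x$ are convolutions of $\hat g$ with summable
sequences, and $|\phi_{r-j}-\phi_r|\le\min\{1,j/N\}$. With
$\psi=-(\gamma_1G,\gamma_2X_q)$, dominated convergence gives
\begin{equation}\label{eq:incr}
\hat x^r-\hat x^{r-1}=\phi_r\psi\,(z^{-r}-z^{-r+1})+o(1).
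\end{equation}
The error tends to zero uniformly in $r$ as $N\to\infty$. It also tends to zero
as $r\to\infty$ for fixed $N$. Define function values by $f^0=0$ and
\[
f^r-f^{r-1}=\tfrac12\langle g^r+g^{r-1},x^r-x^{r-1}\rangle .
\]

\emph{Interpolation.} Let $j<k$ and $n=k-j$. Write \eqref{eq:interp} as
$\Xi_{jk}\le(u^k-u^j)^2$, where $\Xi_{jk}$ is its left side minus
$\|\hat x^k-\hat x^j\|^2$. The gradient in $u$ is constant, so $\Xi_{jk}$ depends
only on $\hat g$ and on the increments of $\hat x$. If $k\le r_0$, then
$\Xi_{jk}=0$. If $j<r_0<k$, then $\Xi_{jk}=\Xi_{r_0k}$ and
$u^k-u^j\ge u^k-u^{r_0}>0$. It therefore suffices to prove
$\Xi_{jk}\le v_1^2n^2$ for $j\ge r_0$.

Consider first the exact circular data $\hat g^r=\phi\gamma z^{-r}$ and
$\hat x^r=\phi\psi z^{-r}$, with a constant $\phi\in[0,1]$. They satisfy
\begin{align*}
\tfrac12\langle\hat g^k+\hat g^j,\hat x^k-\hat x^j\rangle
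&=\phi^2\Im(\gamma^{\rm T}\psi)\sin n\omega,\\
\|\hat g^k-\hat g^j\|^2-\|\hat x^k-\hat x^j\|^2
&=\phi^2|z^n-1|^2(\|\gamma\|^2-\|\psi\|^2)\le a_2n^2\omega^2 .
\end{align*}
Here $|\Im(\gamma^{\rm T}\psi)|=a_1$, and
$0\le n\sin\omega-\sin n\omega\le n\omega-\sin n\omega\le n^2\omega^2$.
Thus $\Xi_{jk}\le v_0^2n^2$ for these data.

For the actual data, gradients and increments are bounded uniformly in $r$ and
$N$. Hence $\Xi_{jk}\le C'n$ with $C'$ independent of $j,k,N$, which settles all
$n\ge C'/v_1^2$. For each of the finitely many remaining $n$, compare with the
circular data for $\phi=\phi_j$. By \eqref{eq:incr},
$\Xi_{jk}\le v_0^2n^2+o(1)$ as $N\to\infty$, uniformly in $j$. So one sufficiently
large $N$ makes \eqref{eq:interp} hold for all pairs. Fix this $N$.

\emph{Gap and residual.} For each $K$, interpolate the triples with $r\le K$. By
induction on $r$, the method run on the interpolant follows the prescribed
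trajectory. As $r\to\infty$,
$f^r-f^{r-1}\to-v^2/h+\Im(\gamma^{\rm T}\psi)\sin\omega$. Therefore
\[
\Delta_f\le K(v^2/h+a_1\omega)+o(K).
\]
Also $|\hat x_2^r|\to\gamma_2|X_q|$, and the modulus of the last component of
$g^r+\lambda^r$ tends to $\gamma_2|1-J_q|$. The lower limit of the relevant
residual is thus at least $\max\{\rho,v/h\}$. Lemma~\ref{lem:scale} gives
\[
\max\{\rho,v/h\}^2\le T(v^2/h+a_1\omega).
\]
Taking $\gamma=0$ gives $h\ge1/T$. Letting $v\downarrow v_0$ gives
\eqref{eq:helix}.
\end{proof}

\begin{lemma}\label{lem:omit}
\begin{enumerate}
\item[(i)] If $0<\omega\le\min\{\pi,\frac12\sqrt{h/T}\}$, then
$|\Im G(e^{i\omega})|\ge1/(4T\omega)$. This range contains all
$\omega\in(0,\pi]$ with $\omega\le1/(2T)$, and $T>1/(2\pi)$.
\item[(ii)] On the closed unit disc with $1$ removed, $G$ omits $(-\infty,-1]$.
For admissible $q$, $X_q$ omits $(-\infty,-1]\cup[1,\infty)$ on the closed unit
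disc.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $1/T\le\sqrt{h/T}\le h$, inequality \eqref{eq:helix} with
$\gamma=(1,0)$ gives $1\le3T\omega|\Im G|+\frac14$. As $G(-1)$ is real, the range
cannot contain $\pi$.

(ii) Suppose that $G$ or $X_q$ is real with modulus at least $1$ at some
$e^{i\omega}\ne1$. By conjugation we may assume $0<\omega\le\pi$. Then
$\gamma=(1,0)$ or $\gamma=(0,1)$, respectively, has $a_1=a_2=0$ and $\rho>0$,
contradicting \eqref{eq:helix}. Also $X_q(1)=0$. So the claims hold on the circle.

Near $1$, the function $G$ is not a negative real number, because
$|\arg(1-z)|\le\pi/2$ and $zW(z)\to1$. Thus the preimage of each ray in question
is compact. If it were nonempty, it would contain a point where the function
has maximal modulus on that preimage. By the open mapping theorem, this point
would lie on the circle, which we have excluded.
\end{proof}

For $0<\ell\le1$, let $H(\ell,I)$ be the harmonic measure of an arc $I$ seen from
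the point $1-\ell$. The Poisson kernel at that point is at least
$\ell/(2\pi(\ell^2+\omega^2))$. Describing arcs by their angles, we obtain
\begin{equation}\label{eq:hm}
H(\ell,(0,\ell))\ge\frac18,\qquad
H(\ell,[a,2a])\ge\frac{\ell}{32a}\quad(\ell\le a\le1).
\end{equation}
The next lemma collects the function theory that we need.

\begin{lemma}\label{lem:complex}
In (i) and (ii), let $U$ be analytic in the open unit disc, omit $(-\infty,-1]$
there, and extend continuously to an arc $I$.
\begin{enumerate}
\item[(i)] If $|U|\ge M\ge1$ on $I$, then
$|1+U(1-\ell)|\ge\frac14H(\ell,I)^4(M-1)$.
\item[(ii)] If $|U|\le\delta\le\frac12$ on $I$ and $|1+U(1-\ell)|\ge81$, then
$H(\ell,I)\ln(1/\delta)\le\ln2$.
\item[(iii)] Let $U$ be any ratio of polynomials of degree at most $n$ with no
pole on the circle. If $0<\ell\le a\le1$, then
$\max_{[a,2a]}|U|\ge(c\ell/a)^n\min_{[0,\ell]}|U|$.
\end{enumerate}
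\end{lemma}
\begin{proof}
The principal root $F=(1+U)^{1/4}$ has $\Re F\ge|F|/\sqrt2>0$. The Poisson
formula and Fatou's lemma give
$\Re F(1-\ell)\ge H(\ell,I)(M-1)^{1/4}/\sqrt2$, which proves (i).

For (ii), the function $\Phi=(F-1)/(F+1)$ is bounded by $1$ in the disc. On $I$ we
have $|\Phi|\le|F-1|\le\delta$, while $|\Phi(1-\ell)|\ge\frac12$. Subharmonicity of
$\ln|\Phi|$ gives $|\Phi(1-\ell)|\le\delta^{H(\ell,I)}$.

For (iii), let $P$ be a polynomial of degree at most $n$, and let
$I'\subset[0,2a]$ be an arc of length $\ell'$. Lagrange interpolation at $n+1$
equally spaced points of $I'$ gives
\[
\max_{[0,2a]}|P|\le\frac{(2\pi na/\ell')^n}{n!}\max_{I'}|P|
\le(Ca/\ell')^n\max_{I'}|P| .
\]
Write $U=P_1/P_2$. Apply this bound to $P_1$ with $I'=[a,2a]$, and then to $P_2$
with $I'=[0,\ell]$:
\[
\min_{[0,\ell]}|U|\max_{[0,\ell]}|P_2|\le C^n\max_{[a,2a]}|P_1|
\le(C^2a/\ell)^n\max_{[a,2a]}|U|\max_{[0,\ell]}|P_2| .\qedhere
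\]
\end{proof}

We now turn to the frequencies at which the slowest constraints resonate. Let
\[
\omega_0=2\sqrt t\le3/\kappa,\qquad \cB=[\omega_0,2\omega_0],
\]
and assume $\kappa\ge9$. For $\omega\in\cB$ put
\[
\chi=\frac{\sin\omega}{2-\cos\omega}\in[\omega/2,\omega],\qquad
q_\omega=\frac{\Omega}{2-\cos\omega}\in[\omega^2/2,\omega^2].
\]
If $\vartheta\in[\frac12,2]$, then $\vartheta q_\omega\in[t,32t]$ is admissible. By
\eqref{eq:Dcircle}, for every $\vartheta>0$,
\begin{equation}\label{eq:res}
X_{\vartheta q_\omega}=\frac{G}{1-\vartheta+i\vartheta\chi},\qquad
|J_{q_\omega}|=\frac{|W|}{\sin\omega}\qquad\text{at }z=e^{i\omega}.
\end{equation}

\begin{lemma}\label{lem:band}
There is an absolute constant $c_0>0$ such that, if $\kappa\ge9$ and
$T\le c_0\omega_0^{-3/2}$, then on $\cB$
\[
|\Im G|\le4\omega_0,\qquad |G|\le C\omega_0(1+T^2\omega_0^2).
\]
\end{lemma}
\begin{proof}
Put $\Lambda=T\omega(1+4T\omega)$. When $a_2=0$, Lemma~\ref{lem:helix} gives
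$\rho^2\le\Lambda a_1$. Choose $c_0$ so small that $2\Lambda\omega\le2^{-24}$ on
$\cB$.

We first claim that
\begin{equation}\label{eq:im}
|\Im G|\le2\omega\max\{1,|G|\}\quad\text{on }\cB .
\end{equation}
If this fails at $\omega$, define $\vartheta$ by
$1/\vartheta-1=\chi\Re G/\Im G$. Then $\vartheta\in[\frac23,2]$, and \eqref{eq:res}
gives $X_{\vartheta q_\omega}=\Im G/(\vartheta\chi)$. This is real with modulus
greater than $1$, contradicting Lemma~\ref{lem:omit}(ii).

Next we show that $|G|<1$ on $\cB$. Wherever $|G|\ge1$, the choice $\gamma=(1,0)$
and \eqref{eq:im} give $1\le2\Lambda\omega|G|$, so $|G|\ge2^{24}$. By continuity, if
this happens at one point of $\cB$, it happens on all of $\cB$. Now
$t=\vartheta q_\omega$ with $\vartheta\le\frac12$, so \eqref{eq:res} would give
$|X_t|\ge|G|\ge2^{24}$ on $\cB$. Lemma~\ref{lem:complex}(i) and \eqref{eq:hm}
would then give $|1+X_t(1-\omega_0)|>2$. But $X_t(1-\omega_0)$ is real, so it lies
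in $(-1,1)$ by Lemma~\ref{lem:omit}(ii). Hence $|G|<1$, and
$|\Im G|\le2\omega\le4\omega_0$.

Finally, take $q=q_\omega$ and $Y=|X_q|=|G|/\chi$. If $Y\ge2$, choose
$\gamma=(1,2/Y)$. Then $a_2=0$, $a_1\le2\omega+4/Y$ and $\rho\ge1$. Thus
$1\le\frac12+4\Lambda/Y$. In all cases $|G|\le\omega\max\{2,8\Lambda\}$, which
implies the second bound.
\end{proof}

The last lemma gives a sufficient condition for fast convergence. It does not
use Lemmas~\ref{lem:scale}--\ref{lem:band}.

\begin{lemma}\label{lem:upper}
Let $\iota=0$ and $w_j\ge0$. Suppose that $\tau\ge\kappa$ and $\nu>0$ satisfy
$\sum_j(j+1)w_j\le\tau$, $\|W\|_2\le\nu$, and
\[
|W(z)|\le\min\{\tau|1-z|^2,\nu\}
\quad\text{whenever }|z|=1\text{ and }|1-z|\ge1/(2\kappa).
\]
Set $\eta=C_1\tau L$ and $\beta=\eta/(2L^2)$, with a sufficiently large absolute
constant $C_1$. Then every instance and every $K\ge1$ satisfy
\[
\frac1K\sum_{r=1}^K\E\,\cR(x^r,\mu^r)^2
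\le C\Big(\frac{\tau L\Delta}{K}+\nu^2\sigma^2\Big).
\]
\end{lemma}
\begin{proof}
The nonzero eigenvalues $q$ of $Q$ lie in $[1/(2\kappa^2),\frac12]$, and
$h\le\sqrt q$ if $C_1\ge2$. On the circle, put
$V_q=(\sqrt q+|1-z|)|W|/|D_q|$. We claim that
\begin{equation}\label{eq:V}
\|V_q\|_\infty\le C\tau,\qquad \|V_q\|_2\le C\sqrt\tau,\qquad
\|(1-z)V_q\|_2\le C\nu .
\end{equation}
By \eqref{eq:Dcircle}, $|D_q|^2=(q-(1-q/2)\Omega)^2+q^2\sin^2\omega$. On the set
$\Omega\notin[q/2,3q]$, this gives $|D_q|\ge(q+\Omega)/4$. There
$V_q\le C|W|/(\sqrt q+|1-z|)$, and the three bounds follow from $|W|\le1$,
$q^{-1/2}\le2\tau$ and $\|W\|_2\le\nu$.

On the complementary set, we have
\[
|D_q|\ge q^{3/2}/2,\qquad V_q\le3\sqrt q\,|W|/|D_q|,\qquad
|W|\le\min\{3\tau q,\sqrt{3\tau q},\nu\}.
\]
The coefficients of $1/D_q$ are $(1-q)^{n/2}\sin((n+1)\varphi)/\sqrt q$, where
$\varphi=\arcsin\sqrt q$. So $\|1/D_q\|_2\le1/q$, and \eqref{eq:V} follows.

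Let $u^r$ be the projection of $x^r$ on $\ker A$, and let $y^r=x^r-u^r$. Put
$\bar g^r=\nabla f(x^r)$, $\zeta^r=g^r-\bar g^r$ and $e=\bar g-zm$. Then
\begin{equation}\label{eq:filters}
e=\frac{1-zW}{1-z}\,\dot{\bar g}-zW\zeta,\qquad
y=-\frac{hzW}{D_q}\big(\dot{\bar g}+(1-z)\zeta\big),
\end{equation}
where the second identity holds along each eigenvector with $q>0$. The
coefficients of $(1-zW)/(1-z)$ lie in $[0,1]$ and have sum at most $\tau$. Its
supremum and $L^2$ norms are therefore at most $\tau$ and $\sqrt\tau$.

Write $\|v\|_K^2=\sum_{r=0}^K\E\|v^r\|^2$. All such norms below are finite, by
induction on $r$. Smoothness gives $\|\bar g^0\|^2\le2\Delta$ and
$\|\dot{\bar g}^{\,r}\|\le\|\dot x^r\|$ for $r\ge1$. We apply Parseval's identity to
the causal filters in \eqref{eq:filters}, in an orthonormal eigenbasis of $Q$.
The inputs $\dot{\bar g}^{\,r}$, $r\ge1$, are controlled by supremum norms. The
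impulse $\bar g^0$ and the martingale differences $\zeta^r$ are controlled by
$L^2$ norms. By \eqref{eq:V},
\begin{equation}\label{eq:S}
S:=\|e\|_K+\|y\|_K+\frac{\|\dot y\|_K}{h}
\le C\big(\tau\|\dot x\|_K+\sqrt{\tau\Delta}+\nu\sigma\sqrt K\big),
\end{equation}
with $C$ independent of $C_1\ge2$.

The vector $\dot u^r$ is the projection of $-hm^{r-1}$ on $\ker A$, and
$\|\nabla f(u^r)-m^{r-1}\|\le\|e^r\|+\|y^r\|$. Hence
\[
f(u^r)-f(u^{r-1})\le\langle\nabla f(u^r),\dot u^r\rangle+\tfrac12\|\dot u^r\|^2
\le-\frac{\|\dot u^r\|^2}{4h}+h(\|e^r\|+\|y^r\|)^2 .
\]
Summing, and adding $\|\dot y\|_K/h$, gives
$\|\dot x\|_K/h\le2\sqrt{\Delta/h}+2S$. Since $h\tau=1/C_1$ is small, substitution
in \eqref{eq:S} yields
\[
S+\|\dot x\|_K/h\le C\big(\sqrt{\tau\Delta}+\nu\sigma\sqrt K\big).
\]
Finally, \eqref{eq:x} and \eqref{eq:mu} give
$\lambda^r=-m^{r-1}-(I-Q)\dot x^r/h$, an identity also used in \cite{qml}. Thus
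$\cR(x^r,\mu^r)\le\|e^r\|+\|\dot x^r\|/h+\|y^r\|$, and the result follows.
\end{proof}

\subsection{Iteration Complexity}
Fast descent makes $G$ large at frequencies below $1/T$
(Lemma~\ref{lem:omit}). Resonance makes $G$ polynomially small on $\cB$
(Lemma~\ref{lem:band}). An analytic function that omits a ray can do both only
if these frequency ranges are separated by a logarithmic factor.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{ass:noise} and~\ref{ass:smooth}, every method
\eqref{eq:m}--\eqref{eq:mu} has
\[
\cT\ge\cT_0\ge c\,(\kappa\ln\kappa+s^2).
\]
\end{theorem}
\begin{proof}
Arjevani et al.\ \cite{arjevani} prove the following. If
$\epsilon\le c\sqrt{L\Delta}$, a randomized algorithm that guarantees
$\E\|\nabla f(x)\|\le\epsilon$ for all $L$-smooth $f$ with gap at most $\Delta$, and
all oracles satisfying Assumption~\ref{ass:noise}, needs
$cL\Delta\sigma^2\epsilon^{-4}$ queries. Taking $A=0$ gives $\cT_0\ge cs^2$.

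Assume $\cT_0<\infty$ and let $T>\cT_0$. Since $T>1/(2\pi)$, we may assume that
$\kappa$ exceeds a large absolute constant. As $\omega_0\le3/\kappa$, it suffices
to prove
\begin{equation}\label{eq:log}
T\ge c\,\omega_0^{-1}\ln(1/\omega_0).
\end{equation}
This is immediate if $T>\omega_0^{-5/4}$. Otherwise Lemma~\ref{lem:band} applies
and gives $|G|\le C\omega_0^{1/2}\le\omega_0^{1/4}$ on $\cB$.

Put $\ell=\min\{\omega_0,2^{-23}/T\}$. By Lemma~\ref{lem:omit}, $G$ omits
$(-\infty,-1]$, and $|G|\ge2^{21}$ on the arc $(0,\ell)$.
Lemma~\ref{lem:complex}(i) and \eqref{eq:hm} give $|1+G(1-\ell)|\ge81$.
Lemma~\ref{lem:complex}(ii), applied on $\cB$, now gives
\[
\frac{\ell}{128\,\omega_0}\ln(1/\omega_0)\le\ln2 .
\]
For large $\kappa$ this excludes $\ell=\omega_0$. Hence $\ell=2^{-23}/T$, and
\eqref{eq:log} follows.
\end{proof}

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{ass:noise} and~\ref{ass:smooth}:
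\begin{enumerate}
\item[(i)] Every method with an estimator of order $p\ge1$ has
$\cT\ge c\,(\kappa^{1+1/(p+1)}+s^2)$.
\item[(ii)] Every method with $W=W_\alpha$, including MALM, has
$\cT\ge c\,(\kappa^{3/2}+\kappa s+s^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:all} supplies the terms $s^2$ and settles bounded $\kappa$. Let
$\kappa$ be large, let $T>\cT$ be finite, and put $\theta=T\omega_0$. By
\eqref{eq:log}, $\theta\ge1$.

(i) We may assume $T\le c_0\omega_0^{-3/2}$. We will show that
\begin{equation}\label{eq:order}
(c/\theta)^p\le C\theta\omega_0 ,
\end{equation}
which implies $T\ge c\,\omega_0^{-1-1/(p+1)}$.

Suppose first that $h>\omega_0$. On the circle,
\[
U:=\tan(\omega/2)\Im G=\frac h2\cdot\frac{zW(z)+W(1/z)}{1+z}.
\]
The numerator vanishes at $z=-1$. So $U$ is a ratio of polynomials of degree at
most $2p$, with no pole on the circle. Lemma~\ref{lem:omit}(i) and continuity
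give $|U|\ge1/(8T)$ on $[0,\omega_0/(2\sqrt\theta)]$. Lemma~\ref{lem:band} gives
$|U|\le C\omega_0^2$ on $\cB$. Lemma~\ref{lem:complex}(iii) with $n=2p$ yields
\eqref{eq:order}.

Suppose next that $h\le\omega_0$. We use \eqref{eq:helix} twice, with
$\gamma=(0,1)$, $\rho=|1-J_q|$, $a_1\le|X_q|$ and $a_2\le1$. For $\omega\in\cB$ take
$q=q_\omega$. By \eqref{eq:res}, $|J_q|\ge|W|/\omega$ and
$|X_q|\le4h|W|/\omega^2$. Thus
\[
(|W|/\omega-1)_+^2\le20T|W|+T^2\omega^2 .
\]
Since $T\omega\ge1$, it follows that $|W|\le C\theta\omega_0$ on $\cB$.

For $0<\omega\le1/(4T)\le\omega_0/4$ take $q=t$. Here $|D_t|\ge t-\omega^2\ge t/2$,
so $|J_t|\le2|W|$ and $|X_t|\le8h\omega|W|/\omega_0^2$. Thus
\[
(1-2|W|)_+^2\le\frac{8T\omega^2(h+4\omega)}{\omega_0^2}|W|+T^2\omega^2
\le|W|+\frac1{16}.
\]
This forces $|W|\ge\frac18$ on $[0,\omega_0/(4\theta)]$.
Lemma~\ref{lem:complex}(iii) with $U=W$ and $n=p$ yields \eqref{eq:order} again.

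(ii) By (i), only the term $\kappa s$ remains. For Polyak momentum,
\[
\frac1G=-\frac{(2-\alpha)(1-\cos\omega)+i\alpha\sin\omega}{h\alpha}.
\]
We have $|G|\to\infty$ as $\omega\downarrow0$, and $-1<G(-1)<0$ by
Lemma~\ref{lem:omit}(ii). So $|G|=1$ at some $\omega\in(0,\pi)$. At that frequency,
$1-\cos\omega\le h\alpha$, hence $\omega^2\le5h\alpha$, and
$|\Im G|\le\min\{1,\omega/h\}$. Inequality \eqref{eq:helix} with $\gamma=(1,0)$
gives
\begin{equation}\label{eq:alpha}
1\le5T\omega^2/h\le25T\alpha .
\end{equation}

Now take $d=1$, $f=0$ and $Q=q:=q_{\omega_0}$, with independent
$\mathcal N(0,\sigma^2)$ gradients. Then $\lambda^r$ is a centered Gaussian whose
variance tends to $\sigma^2\|J_q\|_2^2$. Since \eqref{eq:goal} holds for
arbitrarily large $K$, we have $\sigma\|J_q\|_2\le C\epsilon$.

At $\omega_0$ we have $|D_q|=q\sin\omega_0$, and everywhere $|D_q'|\le2|1-z|$. So on
$|\omega-\omega_0|\le\omega_0^2$ we have $|D_q|\le C\omega_0^3$ and
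$|W|\ge\alpha/(\alpha+2\omega_0)$. Integrating over this arc and using
\eqref{eq:alpha} gives
\[
\|J_q\|_2\ge\frac{c\alpha}{\alpha+2\omega_0}\ge\frac{c}{1+50\theta}.
\]
As $\theta\ge1$, we conclude that $\theta\ge cs$, and so $T\ge c\kappa s$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:noise} and~\ref{ass:smooth}, there are methods with
$\iota=0$ and nonnegative weights such that \eqref{eq:goal} holds for every
$\Delta>0$ and every integer $K\ge C\tau L\Delta/\epsilon^2$, with the following
values of $\tau$.
\begin{enumerate}
\item[(i)] For $W=W_\alpha^p$ with a suitable $\alpha$,
$\tau\le Cp\,(\kappa^{1+1/(p+1)}+\kappa s^{1/p}+s^2)$. The middle term can be
dropped when $p\ge2$.
\item[(ii)] For an estimator of order $O(\ln\kappa)$,
$\tau\le C(\kappa\ln\kappa+s^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Jensen's inequality, it suffices to verify the hypotheses of
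Lemma~\ref{lem:upper} with $\nu s$ below a small absolute constant. We use
$\sum_j(j+1)w_j=1+W'(1)$ and
\[
W_\alpha'(1)=\frac1\alpha-1,\qquad \|W_\alpha\|_2^2\le\alpha,\qquad
|W_\alpha|\le\min\Big\{1,\frac{2\alpha}{|1-z|}\Big\}\ \text{ on the circle}.
\]
Let $C_2\ge4$ be a sufficiently large absolute constant.

(i) Take $1/\alpha=C_2(\kappa^{1+1/(p+1)}+\kappa s^{1/p}+s^2)$, $\tau=p/\alpha$ and
$\nu=\max\{\sqrt\alpha,(4\alpha\kappa)^p\}$. For $|1-z|\ge1/(2\kappa)$,
\[
|W|\le(4\alpha\kappa)^p\le\frac1{4\alpha\kappa^2}\le\tau|1-z|^2 .
\]
Also $\nu s\le\max\{C_2^{-1/2},4/C_2\}$. Now let $p\ge2$. If
$s\le\kappa^{p/(p+1)}$, then $\kappa s^{1/p}\le\kappa^{1+1/(p+1)}$. Otherwise
$\kappa s^{1/p}\le s^{1+2/p}\le s^2$.

(ii) Take $n=\lceil\log_2(4\kappa)\rceil$, $1/\alpha=C_2(1+s^2)$, and
\[
W=W_\alpha\,W_{1/(8\kappa)}^{\,n},\qquad \tau=1/\alpha+8\kappa n,\qquad
\nu=\sqrt\alpha .
\]
For $|1-z|\ge1/(2\kappa)$, each of the last $n$ factors has modulus at most
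$\frac12$. Hence $|W|\le\min\{1/(4\kappa),\alpha\}\le\min\{\tau|1-z|^2,\nu\}$ there,
and $\nu s\le C_2^{-1/2}$.
\end{proof}

The case $p=1$ of Theorem~\ref{thm:upper} cannot be deduced from \cite{qml},
because the parameter conditions stated in Lemma~7 of that paper cannot be met
when $\ker A\ne\{0\}$. They imply $q_{\min}>12\|I-Q\|^2$, where $q_{\min}$ is the
least nonzero eigenvalue of $Q$. Since $\|I-Q\|\ge\max\{1,|q_{\min}-1|\}$, this
would require both $q_{\min}>12$ and $q_{\min}>12(q_{\min}-1)^2$.
Theorem~\ref{thm:upper} establishes the $O(\epsilon^{-4})$ rate asserted there,
for a feasible start and $m^0=\alpha g^0$.

\section{Conclusions}
For feasible starts, a uniformly random output and constant parameters
independent of $\Delta$, we determined the best asymptotic coefficient of
$L\Delta/\epsilon^2$ that a time-invariant linear estimator can give the
linearized augmented Lagrangian method. It is
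$\Theta(\kappa^{3/2}+\kappa s+s^2)$ for Polyak momentum,
$\Theta(\kappa^{1+1/(p+1)}+s^2)$ for each fixed order $p\ge2$, and
$\Theta(\kappa\ln\kappa+s^2)$ with unlimited memory. Linear dependence on
$\kappa$ therefore requires leaving this class. Our lower bounds do not cover
time-varying or $\Delta$-dependent parameters, other output rules, or modified
primal and dual updates.

\begin{thebibliography}{99}
\bibitem{qml} C. Qiu, M. Maithripala, and Z. Lin, ``A momentum-based stochastic
algorithm for linearly constrained nonconvex optimization,'' arXiv:2604.13272,
2026.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro,
and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,''
\emph{Math. Program.}, vol.~199, 2023.
\bibitem{aw} A. Alacaoglu and S. J. Wright, ``Complexity of single loop
algorithms for nonlinear programming with stochastic objective and
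constraints,'' in \emph{AISTATS}, 2024.
\bibitem{hza} R. Huang, J. Zhang, and A. Alacaoglu, ``Stochastic smoothed
primal-dual algorithms for nonconvex optimization with linear inequality
constraints,'' arXiv:2504.07607, 2025.
\bibitem{zl} J. Zhang and Z.-Q. Luo, ``A global dual error bound and its
application to the analysis of linearly constrained nonconvex optimization,''
\emph{SIAM J. Optim.}, vol.~32, 2022.
\bibitem{llx} W. Liu, Q. Lin, and Y. Xu, ``Lower complexity bounds of first-order
methods for affinely constrained composite non-convex problems,''
arXiv:2502.17770, 2025.
\bibitem{edm} Y. Hu, X. Chen, W. Liu, and X. Mao, ``A bias-correction
decentralized stochastic gradient algorithm with momentum acceleration,''
arXiv:2501.19082, 2025.
\bibitem{sunhong} H. Sun and M. Hong, ``Distributed non-convex first-order
optimization and information processing: Lower complexity bounds and rate
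optimal algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{salim} A. Salim, L. Condat, D. Kovalev, and P. Richt\'arik, ``An optimal
algorithm for strongly convex minimization under affine constraints,'' in
\emph{AISTATS}, 2022.
\bibitem{ldhc} L. Li, K. Deng, J. Hu, and C. Cui, ``Dual-accelerated linearized
augmented Lagrangian method with a constant penalty for nonconvex composite
optimization,'' arXiv:2611.40934, 2026.
\bibitem{lrp} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of
optimization algorithms via integral quadratic constraints,'' \emph{SIAM J.
Optim.}, vol.~26, 2016.
\bibitem{gtd} B. Goujaud, A. Taylor, and A. Dieuleveut, ``Provable
non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.
\bibitem{ds} Y. Drori and O. Shamir, ``The complexity of finding stationary
points with stochastic gradient descent,'' in \emph{ICML}, 2020;
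arXiv:1910.01845.
\bibitem{ups} V. Ugrinovskii, I. R. Petersen, and I. Shames, ``A robust control
approach to asymptotic optimality of the heavy ball method for optimization of
quadratic functions,'' \emph{Automatica}, vol.~155, 2023.
\bibitem{fl} J. S. Freudenberg and D. P. Looze, ``Right half plane poles and
zeros and design tradeoffs in feedback systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~30, 1985.
\end{thebibliography}
\end{document}
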